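# Super-Resolution in Neural Operators: Rough Data, Arbitrary Bases, and the Worst-Case Grid Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural operator (NO) is trained on a finite grid and then used at higher resolution. We study how many grid points this requires for the standard architecture, whose layers combine a kernel with $N$ orthogonal modes and a pointwise linear map of width $h$. At fixed depth we prove the following.

1. For ReLU, on every domain, for every basis and every data distribution with finite second moments, some weighted grid of $O(Nh^2\varepsilon^{-2}\log^5(2h/\varepsilon))$ points has discretization error and super-resolution gap at most $\varepsilon$ for all parameters at once. Errors are relative to the size of the data and the product of the layers' spectral norms. No smoothness or band limit is assumed. A version for tanh and GELU holds on domains of finite measure.
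2. The product $Nh^2$ is optimal in the worst case. For depth at least four, every $\gamma>0$, large $h$ and $N\ge3\log_2h$, there are a basis and an input for which every grid of $Nh^{2-\gamma}$ points fails at inverse-polylogarithmic accuracy.

The upper bound rests on a nonlinear quadrature theorem for a subspace translated by an arbitrary random field. The grid depends on the data distribution. We prove its existence and do not give an efficient algorithm.

## 1 Introduction

Neural operators [2, 3] learn maps between function spaces. Their parameters do not refer to a grid, so a model fitted on coarse data can be evaluated on fine data. The manuscript [1] observes that the Fourier basis in the kernel can be replaced by any orthogonal basis on any domain, and it identifies the allocation of grid points as a main factor in super-resolution.

Existing guarantees pay for super-resolution with smoothness. The bound in [1] concerns uniform grids and contains the Lipschitz constants of the input and the basis. Later analyses use Sobolev or Hölder regularity [4, 5], and without regularity a prescribed grid can fail completely [5]. This leaves a design question open. If the grid may be adapted to the problem, how many points does an NO need?

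The main obstacle is the pointwise branch of each layer. It carries the unresolved part of the input through the network and composes nonlinearities without projecting back onto the modes. The hidden features therefore leave the span of the basis. They also depend on the trained parameters, which can concentrate them on small parts of the domain.

In this paper, we show that the worst-case answer is essentially $Nh^2$, the number of kernel parameters in one layer. At fixed depth, the upper bound has no factor $\log N$ and no dependence on the geometry of the domain or the regularity of the data. The lower bound matches it up to $h^{o(1)}$ for depth at least four, $N\ge3\log_2h$ and slowly vanishing error. We also show that independent sampling cannot attain linear growth in $N$ in general.

## 2 Preliminary

### 2.1 Notation & Problem Definition

**Notation.** The domain is a $\sigma$-finite measure space $(\Omega,\rho)$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|$ for the $L^2(\rho)$ norm. The real functions $\phi_1,\dots,\phi_N$ are orthonormal, with fixed measurable representatives, and $\mathcal V$ is their span. The letter $C$ denotes absolute constants.

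A *grid* of size $m$ is a rule $Q(g)=\sum_{i=1}^mw_ig(x_i)$ with $x_i\in\Omega$ and $w_i>0$. We set $\|g\|_Q^2=Q(|g|^2)$. A *random field* is a jointly measurable random function $\zeta$ on $\Omega$ with $\mathbb E\|\zeta\|^2<\infty$.

**Problem Definition.** The data are a pair $(f,y)$ of $\mathbb R^h$-valued random fields, padded with zero channels if necessary. Typically $y=\mathcal G(f)$ for a target operator $\mathcal G$, but no relation between them is assumed. Let $v$ and $V$ be the outputs of the continuous and discretized models on $f$. Following [1], with quadrature weights included, we compare

$$\mathcal L_{\rm reg}(\theta)=\mathbb E\|y-V\|_Q^2,\qquad \mathcal L_{\rm sr}(\theta)=\mathbb E\|y-v\|^2 .$$

### 2.2 Continuous and Discrete Neural Operators

**Overall Model.** The parameters $\theta$ are matrices $W_l,B_{l,n}\in\mathbb R^{h\times h}$ for $0\le l<L$ and $1\le n\le N$. Starting from $\hat u_0=f$,

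$$u_{l+1}=K_l\hat u_l+W_l\hat u_l,\qquad \hat u_{l+1}=\sigma(u_{l+1}),\qquad v=u_L,$$

where $K_lg=\sum_nB_{l,n}\big(\int g\phi_n\,d\rho\big)\phi_n$.

**Numerical Integration.** The discrete model replaces $K_l$ by $K_l^Qg=\sum_nB_{l,n}Q(g\phi_n)\phi_n$. Its features $U_l,\hat U_l$ and output $V$ are defined on all of $\Omega$. Their values on the grid use only the grid values of $f$.

**Parameter Scale.** As in [1], a model is measured by a product of spectral norms:

$$\Lambda_l=\max\Big\{1,\ \|W_l\|_2,\ \max_n\|B_{l,n}+W_l\|_2\Big\},\qquad \Gamma_\theta=\prod_{l<L}\Lambda_l .$$

**Nonlinear Activation.** The function $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, and one of the following holds.

- **(A1)** $\sigma$ is positively homogeneous, as are ReLU and leaky ReLU. Set $b_\sigma=0$.
- **(A2)** $\rho(\Omega)<\infty$, and $|\sigma(t)-t\sigma'(t)|\le c_\sigma$ almost everywhere for some $c_\sigma>0$. Set $b_\sigma^2=c_\sigma^2h\rho(\Omega)$. This covers tanh, and GELU or SiLU divided by their Lipschitz constants.

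## 3 Theory

At each point, a hidden feature is a nonlinear function of the input and of the earlier kernel outputs. The input is arbitrary but has a fixed law. The kernel outputs lie in $\mathcal V^h$ but depend on both the input and $\theta$. We first prove a quadrature theorem for this situation. Proofs are collected in Appendix A.

### 3.1 Nonlinear Quadrature

Call $\Phi:\mathbb R^k\to\mathbb R$ *admissible* if $\Phi(ta)=t^2\Phi(a)$ for $t\ge0$ and

$$|\Phi(a)-\Phi(a')|\le|a-a'|\,(|a|+|a'|).$$

It need not be convex, even or nonnegative.

**Theorem 3.1.** *(Nonlinear quadrature with a random offset) Let $\mathcal F$ be a set of $M\ge1$ admissible functions on $\mathbb R^k$, and put $H=k+\log M$. Let $\zeta$ be an $\mathbb R^k$-valued random field with $\mathbb E\|\zeta\|^2\le1$, and let $0<\delta\le1/2$. There is a grid of size at most $CNH\delta^{-2}\log^4(2H/\delta)$ such that*

$$\Big|\mathbb E\Big[Q\big(\Phi(\zeta+u)\big)-\int\Phi(\zeta+u)\,d\rho\Big]\Big|\le\delta\tag{1}$$

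*for every $\Phi\in\mathcal F$ and every random $u\in\mathcal V^k$ with $\mathbb E\|u\|^2\le1$, however $u$ depends on $\zeta$. Moreover, $\big|\|g\|_Q^2-\|g\|^2\big|\le\delta\|g\|^2$ for all $g\in\mathcal V$.*

### 3.2 Super-resolution Error

**Theorem 3.2.** *(Super-resolution without smoothness) Assume (A1) or (A2). Fix the domain, basis, data distribution, width $h$, depth $L$ and $0<\varepsilon\le1/2$. Put $S^2=\mathbb E\|f\|^2+b_\sigma^2$. There is a grid of size*

$$m\le C\,Nh^2L^8\varepsilon^{-2}\log^5(2hL/\varepsilon)$$

*such that, simultaneously for all $\theta$,*

$$\mathbb E\|V-v\|^2\le\varepsilon^2\,\Gamma_\theta^2S^2,\tag{2}$$

$$|\mathcal L_{\rm sr}(\theta)-\mathcal L_{\rm reg}(\theta)|\le\varepsilon\big(\Gamma_\theta^2S^2+\mathbb E\|y\|^2\big).\tag{3}$$

*For data with $f,y\in\mathcal V^h$, one such grid serves all distributions.*

### 3.3 Optimal Grid Size

The costs of modes and width in Theorem 3.2 are multiplied. The next theorem shows that this is unavoidable.

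**Theorem 3.3.** *(Joint lower bound) For every $\gamma\in(0,1)$ there are $C_\gamma,h_\gamma$ with the following property. Let $L\ge4$, $h\ge h_\gamma$ and $N\ge3\log_2h$. There are $N$ Walsh functions on $[0,1)$ and a deterministic input $f\in\mathcal V^h$ with $\|f\|=1$ such that, for the label $y=0$, every grid of size at most $Nh^{2-\gamma}$ admits a ReLU model with*

$$\Gamma_\theta\le(\log h)^{C_\gamma},\qquad\mathcal L_{\rm reg}(\theta)=0,\qquad\mathcal L_{\rm sr}(\theta)\ge\tfrac12 .$$

Let $m^*(N,h,L,\varepsilon)$ be the least $m$ such that every domain, basis and data distribution admit a grid of size at most $m$ satisfying (3) for all ReLU models.

**Corollary 3.1.** *(Worst-case grid size) Fix $L\ge4$ and let $\varepsilon_h=e^{-\sqrt{\log h}}$. As $h\to\infty$, uniformly over $N\ge3\log_2h$,*

$$m^*(N,h,L,\varepsilon_h)=N\,h^{2+o(1)}.$$

Two further obstructions already appear in linear models.

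**Proposition 3.1.** *Let $L=h=1$ and $b_\sigma=0$.*

*(a) For $N=2^r$ there are a basis and data for which $m\le\frac14N\log N$ i.i.d. points violate (3) with $\varepsilon=1/2$, with probability tending to one as $N\to\infty$. This holds for every sampling distribution and every choice of weights.*

*(b) For $\varepsilon\le1/8$ and $N\ge\varepsilon^{-2}$ there are a basis and data for which (2) requires $m\ge N/(128\varepsilon^2)$.*

## 4 Implication and Application of the Theory

**Super-Resolution of Trained Models.** Since (3) is uniform in $\theta$, it covers the output of any training algorithm. It can also be applied to the empirical distribution of a high-resolution dataset. It then gives a weighted subset of the mesh that approximates the full-resolution training loss, with size independent of the mesh and of the number of samples.

**Irregular and Unbounded Domains.** For ReLU, the same bound holds for Hermite functions on $\mathbb R^d$, for molecular orbitals, and for the Gram–Schmidt bases proposed in [1]. The grid need not determine the input or the label.

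**Choice of Grid.** Preserving orthogonality is not enough. Take $\mathcal V=\operatorname{span}(\cos x,\sin x)$ on the circle. The midpoint rule on $(0,\pi)$ with $m\ge2$ nodes and doubled weights integrates every product of two elements of $\mathcal V$ exactly. Its error on $\operatorname{ReLU}(\cos x)\sin x$ does not tend to zero. Dependence on the data is also necessary in (3), because a label of unit norm can vanish on any finite grid chosen in advance.

**Role of the Width.** In Theorem 3.3 the kernel moves the signal to the least sampled of about $N/\log h$ cells. The pointwise branch then hides the output from up to $h^{2-\gamma}$ points in that cell. The second step does not use the kernel, so $h^{2-\gamma}$ points are needed at this accuracy for every basis on $[0,1)$, including the Fourier basis. The full product is a worst-case statement, and particular bases may need fewer points.

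## 5 Related Work

**Discretization of NOs.** Discretization invariance is formalized in [3]. The model and parameter scale used here come from [1]. Lanthaler, Stuart and Trautner [4] bound the discretization error of Fourier NOs through Sobolev regularity. Subedi and Tewari [5] prove an impossibility theorem for prescribed grids and a positive theorem for Hölder outputs. Theorem 3.2 avoids their obstruction by adapting the grid to the data.

**Sparsification and Sampling.** Batson, Spielman and Srivastava [6] discretize the $L^2$ norm on an $N$-dimensional space with $O(N/\varepsilon^2)$ points, and Proposition 3.1(b) adapts their complete-graph obstruction. Linear size was recently obtained for $L^1$ by Reis and Rothvoss [8] and for $L^p$, $1<p<2$, by Dai and Kosov [9]. These results concern norms on a fixed subspace. The bounds for generalized linear models in [10] and single-index models in [11] contain logarithms of the dimension. Theorem 3.1 has no such logarithm, and it allows signed multivariate nonlinearities and an infinite-dimensional random offset.

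**Proof Techniques.** Sparsification by repeated partial coloring follows [7]. A trade-off between error and agreement with random signs also appears in [12]. Our encoding borrows from perceptron covering arguments [13], Maurey sampling and approximate description length [14], hashing [15], and precision sampling [16]. The additional ingredient is a tree-structured code in which the cost of a correction depends only on its distance from the current scale. This removes $\log N$. That spectral norms alone do not give width-free capacity is known from [17]. Our lower bound uses the classical local decoder for Reed–Muller codes [18].

## 6 Conclusion

At fixed depth, a grid adapted to the data needs only about $Nh^2$ points for super-resolution, and this count is sharp in the sense of Corollary 3.1. We have not determined the optimal dependence on depth, or on width at constant accuracy. Finding the grid efficiently also remains open.

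## A Proof of Theory

We start from a large grid and repeatedly delete a constant fraction of its points. Sections A.1–A.3 prove one deletion step.

In those sections, $\mathcal F=-\mathcal F$ consists of $M$ admissible functions and $H=k+\log M$. We are given vectors $a_1,\dots,a_m\in\mathbb R^N$ and a random tuple $\zeta=(\zeta_1,\dots,\zeta_m)$ in $(\mathbb R^k)^m$ with

$$\sum_ia_ia_i^\top\preceq I,\quad|a_i|^2\le\alpha,\quad\sum_i\mathbb E|\zeta_i|^2\le1,\quad\mathbb E|\zeta_i|^2\le\frac4m,\quad\frac1m\le\alpha\le e^{-4}.\tag{4}$$

Put $\ell=\log(1/\alpha)$ and $\tau_j=2^{-j}$ for $j\in\mathbb Z$. For $c\in\mathbb R^{N\times k}$ write $c(i)=c^\top a_i$ and $|c|_\infty=\max_i|c(i)|$. Note that $\sum_i|c(i)|^2\le|c|^2$. Fix a $\frac12$-net $\mathcal N$ of the unit sphere of $\mathbb R^k$ with at most $5^k$ points. Let $\operatorname{clip}$ denote coordinatewise truncation to $[-1,1]$.

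Let $\mathcal P\subset\mathbb R^m$ consist of the vectors

$$\nu_i=\mathbb E\big[\Phi(\zeta_i+c(i))-\Phi(\zeta_i)\big],$$

over all joint laws of $(\zeta,c,\Phi)$ with the given law of $\zeta$, with $\Phi\in\mathcal F$ and $\mathbb E|c|^2\le1$. This set is convex, symmetric and bounded.

### A.1 Decomposition across Scales

**Lemma A.1.** *For every $c$ there are matrices $d_j$, zero for all sufficiently negative $j$, whose partial sums $c_j=\sum_{j'\le j}d_{j'}$ satisfy $|c-c_j|_\infty\le\tau_j$. Each $d_j$ is $\tau_j/(4\alpha)$ times a sum of $r_j$ matrices $a_ie^\top$ with $e\in\mathcal N$, and*

$$\sum_j|d_j|^2\le3|c|^2,\qquad\sum_jr_j\tau_j^2\le12\alpha|c|^2 .$$

*Proof.* Set $d_j=0$ while $\tau_j\ge|c|_\infty$. Afterwards let $R=c-c_{j-1}$, so that $|R|_\infty\le2\tau_j$, and start from $d=0$.

While some $i$ has $|(\frac34R-d)(i)|>\tau_j/2$, choose $e\in\mathcal N$ whose inner product with this vector is at least $\tau_j/4$, and add $\frac{\tau_j}{4\alpha}a_ie^\top$ to $d$. Ties are broken in a fixed order, so the construction is measurable. Each step decreases $|\frac34R-d|^2$ by at least $\tau_j^2/(16\alpha)$.

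The process therefore stops after some number $r_j$ of steps, at a matrix $d_j$ with

$$|d_j|^2-\tfrac32\langle R,d_j\rangle\le-\frac{r_j\tau_j^2}{16\alpha}.$$

Consequently

$$|R-d_j|^2\le|R|^2-\tfrac13|d_j|^2-\frac{r_j\tau_j^2}{12\alpha},\qquad|R-d_j|_\infty\le\tfrac14|R|_\infty+\tfrac12\tau_j\le\tau_j .$$

Sum the first inequality over $j$. ∎

Let $S_t(a)=(1-t/|a|)_+a$ and $\chi(a)=\min\{1,(2-\alpha|a|)_+\}$. Define

$$g_\Phi(a,a')=\chi(a)\chi(a')\big[\Phi(S_2a)-\Phi(S_4a')\big].$$

On the support of the cutoffs, the bracket is bounded by $C/\alpha^2$ and is $C/\alpha$-Lipschitz. Hence $g_\Phi$ is $C/\alpha$-Lipschitz. It vanishes when $|a|,|a'|\le2$.

**Lemma A.2.** *Suppose $|z_j-z|\le\tau_j$ for all $j$, and let $\gamma_j=g_\Phi(z_j/\tau_j,z_{j-1}/\tau_j)$. Then $\sum_j\tau_j^2|\gamma_j|\le C|z|^2$, and*

$$\Big|\sum_j\tau_j^2\gamma_j-\Phi(z)\Big|\le C\alpha|z|^2,\qquad\sum_j\tau_j^2\gamma_j^2\le C\ell|z|^2 .$$

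*Proof.* Put $p_j=\Phi(S_{2\tau_j}z_j)$ and $t_j=|z|/\tau_j$. Then $p_j=0$ when $t_j\le1$, and $p_j\to\Phi(z)$ as $j\to\infty$. With $a=z_j/\tau_j$ and $a'=z_{j-1}/\tau_j$,

$$p_j-p_{j-1}=\tau_j^2\big[\Phi(S_2a)-\Phi(S_4a')\big].$$

Both $S_2a$ and $S_4a'$ have norm at most $t_j$, and their distance is at most $2+3+4=9$. So the bracket has absolute value at most $18t_j$, and it vanishes for $t_j\le1$. This gives the first bound.

The cutoffs equal one when $t_j\le1/\alpha-2$. The remaining increments total at most $\sum18\tau_j|z|\le C\alpha|z|^2$. Finally, $\gamma_j\ne0$ only if $1<t_j<2/\alpha+1$. There are at most $C\ell$ such indices, and each has $\tau_j^2\gamma_j^2\le18^2|z|^2$. ∎

### A.2 Encoding Lemma

**Lemma A.3.** *Let $1\le\lambda\le1/\alpha$. There are*

- *a countable set of messages, with costs satisfying $\sum e^{-\rm cost}\le e^{2\alpha m}$,*
- *a random object $\Pi$, and*
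- *a decoder that maps $\Pi$ and a message to a vector in $[-1,1]^m$,*

*such that the following holds. For each $\nu\in\mathcal P$ there is a random message, jointly distributed with $\Pi$, whose decoded vector $Z$ satisfies*

$$\mathbb E\,{\rm cost}\le C\lambda\alpha mH\ell,\qquad\mathbb E|Z-\operatorname{clip}(m\nu)|^2\le C\ell m/\lambda .$$

*Proof.* **Step 1: a Poisson estimator.** Let $\mathcal H=(\mathbb R^k\times\mathbb R^k)^{\mathcal F}$, with its Euclidean norm. Write $[b,b']_\Phi$ for the element with $(b,b')$ in slot $\Phi$ and zeros elsewhere. Set

$$G(F,[b,b']_\Phi)=g_\Phi(F+b,F+b')-g_\Phi(F,F).$$

Different slots are orthogonal and $G(F,0)=0$, so $G$ is $C/\alpha$-Lipschitz on its domain. It vanishes at $(F,X)$ when $\max(|F|,|X|)\le1$. Take a McShane extension to $\mathbb R^k\times\mathcal H$ and multiply it by a cutoff that rises from 0 to 1 as this maximum goes from $\frac12$ to 1. The result, still called $G$, is a $C/\alpha$-Lipschitz extension that vanishes when $\max(|F|,|X|)\le\frac12$.

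Let $J=\lceil\alpha^{-31}\rceil$. The object $\Pi$ is a Poisson process of *atoms* $p=(\zeta,j,\omega)$. Atoms of scale $j\in\mathbb Z$ have total intensity $\lambda m\tau_j^2$. Each carries an independent copy of $\zeta$ and an independent uniform *address* $\omega=(\omega_0,\omega_1,\dots)\in\{1,\dots,J\}^{\mathbb N}$.

Given $\nu$, mark the atoms independently with $(c,\Phi)$, using the conditional law given $\zeta$ that defines $\nu$. Decompose each $c$ by Lemma A.1. For a coordinate $i$, which we suppress on the left, put

$$F_p=\frac{\zeta_i}{\tau_j},\qquad D_{p,0}=\frac{[d_j(i),0]_\Phi}{\tau_j},\qquad D_{p,n}=\frac{[d_{j-n}(i),d_{j-n}(i)]_\Phi}{\tau_j}\quad(n\ge1).$$

We call $n$ the *age*. Let $X_{p,n}=\sum_{n'\ge n}D_{p,n'}$, so that $X_{p,0}=[c_j(i),c_{j-1}(i)]_\Phi/\tau_j$. Define

$$\hat\nu_i=\lambda^{-1}\sum_pG(F_p,X_{p,0}).$$

Apply Lemma A.2 to $z_j=\zeta_i+c_j(i)$ and to the constant sequence $\zeta_i$. Campbell's formulas for the mean and variance give

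$$\sum_i|\mathbb E\hat\nu_i-m\nu_i|\le C\alpha m,\qquad\sum_i\operatorname{Var}\hat\nu_i\le C\ell m/\lambda .$$

Since clip is bounded and 1-Lipschitz, and $\alpha\le1/\lambda$,

$$\mathbb E|\operatorname{clip}\hat\nu-\operatorname{clip}(m\nu)|^2\le C\ell m/\lambda.\tag{5}$$

**Step 2: the message.** For each atom, each age $n\ge0$ and each summand $a_{i'}e^\top$ of $d_{j-n}$, send the token $(n,i',e,\Phi,\omega_0,\dots,\omega_n)$. Give it the cost

$$\log\big(\alpha^{-1}|\mathcal N|M(2J)^{n+1}\big)\le C(n+1)H\ell .$$

A message is a finite multiset of tokens, and costs add. The sum of $e^{-\rm cost}$ over all possible tokens is $\alpha m$, and each term is at most $\frac12$. The sum over messages is therefore $\prod(1-e^{-\rm cost})^{-1}\le e^{2\alpha m}$.

The expected number of tokens of age $n$ is

$$\lambda m\,\mathbb E\sum_j\tau_j^2r_{j-n}\le12\lambda\alpha m4^{-n}.$$

Thus the message is almost surely finite and has the claimed expected cost.

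**Step 3: the decoder.** A *bucket* $v$ of depth $n$ is a word of length $n+1$. Write $p\in v$ if it is a prefix of the address of $p$, and put $\pi_n=J^{-n-1}$. The vector

$$A_v=\sum_pD_{p,n}\big(1_{p\in v}-\pi_n\big)$$

is determined by the message. Indeed, a token contributes $\frac{2^n}{4\alpha}\langle a_i,a_{i'}\rangle[e,e]_\Phi$ to $D_{p,n}$, with $[e,0]_\Phi$ in place of $[e,e]_\Phi$ when $n=0$.

Set $Y_v=0$ at depths beyond all ages in the message, and recursively define

$$Y_v=A_v+\sum_{v'\text{ child of }v}Y_{v'}\,1\{|Y_{v'}|>2\alpha_{n+1}^2\},\qquad\text{where }\alpha_n=\alpha^{n+1}.$$

At depth zero let $F_v=\sum_{p\in v}F_p1\{|F_p|>\alpha^6\}$, which is determined by $\Pi$. The decoder outputs

$$Z_i=\operatorname{clip}\Big(\lambda^{-1}\sum_{v\text{ of depth }0}G(F_v,Y_v)\Big).$$

By (5), it remains to prove

$$\sum_i\mathbb E|Z_i-\operatorname{clip}\hat\nu_i|\le C\alpha m.\tag{6}$$

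**Step 4: few atoms are large.** For $0<t\le1$ we claim

$$\mathbb E\sum_i\#\{p:|F_p|>t\}\le\frac{C\lambda m}{t^2},\qquad\mathbb E\sum_i\#\{p:|X_{p,n}|>t\}\le\frac{C\lambda m\,(n+\log(2/t))^2}{t^2}.\tag{7}$$

The first bound follows from $\sum_j\tau_j^21\{|z|>t\tau_j\}\le\frac43|z|^2/t^2$.

For the second, $|X_{p,n}|>t$ implies $|c_{j-n'}(i)|>t\tau_j/2$ for some $n'\in\{n,n+1\}$. Take $q=\lceil\log_2(6/t)\rceil$, so that $|c-c_{j+q}|_\infty\le t\tau_j/6$. Then either $|c(i)|>t\tau_j/6$, which is counted as before, or

$$\Big|\sum_{j-n'<j'\le j+q}d_{j'}(i)\Big|>t\tau_j/6 .$$

By Cauchy–Schwarz, the sum of $\tau_j^2$ over pairs $(i,j)$ of the latter kind is at most $36t^{-2}(n'+q)^2\sum_{j'}|d_{j'}|^2$. Lemma A.1 now gives (7).

**Step 5: large atoms are isolated.** Call $p$ *$n$-heavy* at $i$ if $\max(|X_{p,n}|,|X_{p,n+1}|)>\alpha_n^6$, or if $n=0$ and $|F_p|>\alpha^6$. Let $s_n$ count these atoms, and put $E_n=\sum_p|D_{p,n}|^2$. Since $\lambda\le1/\alpha_n$, (7) and Lemma A.1 give

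$$\mathbb E\sum_is_n\le Cm\alpha_n^{-14},\qquad\mathbb E\sum_iE_n\le6m\alpha_n^{-1}.$$

Let $R_v$ be the part of $A_v$ contributed by atoms that are not $n$-heavy. Call $i$ *good* if the following hold for every $n$:

1. $s_n\le\alpha_n^{-15}$ and $E_n\le\alpha_n^{-2}$;
2. the $n$-heavy atoms lie in distinct buckets of depth $n$;
3. $|R_v|\le\alpha_n^2/4$ for every bucket of depth $n$.

By Markov's inequality, the failure probabilities of condition 1 sum over $i$ to at most $Cm\alpha_n$.

Now condition on everything except the addresses, and assume condition 1. Condition 2 fails with probability at most $s_n^2\pi_n\le\alpha_n$. An atom that is not $n$-heavy has $|D_{p,n}|\le2\alpha_n^6$. Independent centered vectors satisfy $\mathbb E|\sum T_p|^4\le\sum\mathbb E|T_p|^4+3(\sum\mathbb E|T_p|^2)^2$, so

$$\sum_v\mathbb E|R_v|^4\le4\alpha_n^{12}E_n+3\pi_nE_n^2\le7\alpha_n^{10}.$$

Hence condition 3 fails with probability at most $C\alpha_n^2$. Summing over $n$ yields

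$$\sum_i\mathbb P(i\text{ is not good})\le C\alpha m.\tag{8}$$

**Step 6: decoding at a good coordinate.** We have $\pi_n\sum_{p\text{ heavy}}|D_{p,n}|\le\pi_n\sqrt{s_nE_n}\le\alpha_n^2/4$. So $A_v$ is within $\alpha_n^2/2$ of $D_{p,n}$ if $v$ contains an $n$-heavy atom $p$, and within $\alpha_n^2/2$ of zero otherwise.

We prove by downward induction that $Y_v$ is within $\alpha_n^2$ of $X_{p,n}$ in the first case, and of zero in the second. This is trivial at large depth.

Suppose a child of $v$ passes the threshold test. By induction it contains an $(n+1)$-heavy atom $p'$ with $|X_{p',n+1}|>\alpha_{n+1}^2\ge\alpha_n^6$, so $p'$ is also $n$-heavy. Therefore no child passes if $v$ has no $n$-heavy atom, which settles the second case.

Now let $p\in v$ be $n$-heavy. Only the child containing $p$ can pass.

- If it passes, then $p'=p$, and its value is within $\alpha_{n+1}^2$ of $X_{p,n+1}$.
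- If it does not pass, then $|X_{p,n+1}|\le3\alpha_{n+1}^2$. This follows from the induction hypothesis when $p$ is $(n+1)$-heavy, and from the definition otherwise.

In both situations $|Y_v-X_{p,n}|\le\alpha_n^2/2+3\alpha_{n+1}^2\le\alpha_n^2$, completing the induction.

At depth zero, atoms that are not heavy contribute nothing to $\hat\nu_i$, and buckets without heavy atoms contribute nothing to $Z_i$. If $v$ contains the heavy atom $p$, then $(F_v,Y_v)$ is within $2\alpha^2$ of $(F_p,X_{p,0})$. The two values of $G$ differ by at most $C\alpha$, and both vanish unless $\max(|F_p|,|X_{p,0}|)>\frac14$. By (7), the expected number of such pairs $(i,p)$ is at most $C\lambda m$. Together with (8), this proves (6). ∎

### A.3 Deleting a Constant Fraction of the Points

Put $\eta=\ell^2\sqrt{\alpha H}$, and let $\xi$ be uniform on $\{\pm1\}^m$.

**Lemma A.4.** $\ \mathbb E_\xi\sup_{\nu\in\mathcal P}\langle\xi,\operatorname{clip}(m\nu)\rangle\le C\eta m$.

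*Proof.* Apply Lemma A.3 independently with $\lambda=4^q$ for $0\le q\le q^*=\lfloor\log_4(1/\alpha)\rfloor$. Call the decoded vectors $Z^q$, and set $Z^{-1}=0$ and $\Delta^q=Z^q-Z^{q-1}$. Then $\mathbb E|\Delta^q|^2\le C\ell m4^{-q}$.

Given the objects $\Pi$, the vector $\Delta^q$ is a function of at most two messages. Let $\beta=4^q\sqrt{\alpha H}$ and define

$$\Xi_q=\sum\exp\big(\beta\langle\xi,\Delta\rangle-\tfrac12\beta^2|\Delta|^2-{\rm cost}\big),$$

where the sum is over all choices of these messages and $\Delta$ is the resulting difference. The law of $(\xi,\Xi_q)$ does not depend on $\nu$. Also $\mathbb E_\xi\Xi_q\le e^{4\alpha m}$, so Jensen's inequality gives $\mathbb E\log(1+\Xi_q)\le5\alpha m$.

For fixed $\xi$ and $\nu$, bound one summand by $\Xi_q$ and average over the encoding:

$$\mathbb E\langle\xi,\Delta^q\rangle\le C\beta\ell m4^{-q}+\beta^{-1}\big(C4^q\alpha mH\ell+\mathbb E_\Pi\log(1+\Xi_q)\big).$$

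The right side does not depend on $\nu$, and its mean over $\xi$ is at most $C\ell m\sqrt{\alpha H}$. Sum over the at most $C\ell$ values of $q$. The remainder satisfies $\mathbb E\langle\xi,\operatorname{clip}(m\nu)-Z^{q^*}\rangle\le Cm\sqrt{\ell\alpha}$ by Cauchy–Schwarz. ∎

**Lemma A.5.** *There is $s\in[-1,1]^m$, with at least $m/4$ entries equal to $-1$, such that*

$$\Big|\sum_is_i\,\mathbb E\Phi(\zeta_i+c(i))\Big|\le C\eta$$

*for every fixed $\Phi\in\mathcal F$ and every random $c$ with $\mathbb E|c|^2\le1$.*

*Proof.* By (4), $\sum_i(\mathbb E\Phi(\zeta_i))^2\le4/m$. The subgaussian maximal inequality gives $\mathbb E_\xi\max_\Phi|\sum_i\xi_i\mathbb E\Phi(\zeta_i)|\le C\eta$. Fix $\xi$ for which this maximum is at most $C\eta$ and the supremum in Lemma A.4 is at most $C_0\eta m$. This is possible because both quantities are nonnegative.

The minimax theorem, applied to the cube and the closure of $\mathcal P$, gives

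$$\min_{t\in[0,1]^m}\Big[\sum_it_i+m\sup_{\nu\in\mathcal P}\sum_i(1-t_i)\xi_i\nu_i\Big]=\sup_{\nu\in\mathcal P}\sum_i\min\{1,m\xi_i\nu_i\}\le C_0\eta m,$$

because $\min\{1,x\}\le\operatorname{clip}x$. Both terms in the bracket are nonnegative. At a minimizer, $\sum_it_i\le C_0\eta m$, and $s_i=(1-t_i)\xi_i$ satisfies $|\langle s,\nu\rangle|\le C_0\eta$ on $\mathcal P$. Moreover,

$$\Big|\sum_is_i\mathbb E\Phi(\zeta_i)\Big|\le C\eta+\frac4m\sum_it_i\le C\eta .$$

So $s$ satisfies the required inequality.

At least half of the $t_i$ are at most $2C_0\eta$. Replace these by zero. This costs at most $8C_0\eta$, since $\sum_i\mathbb E|\zeta_i+c(i)|^2\le4$. At least half the entries of $s$ are now $\pm1$, so one of $s$ and $-s$ has the stated properties. ∎

### A.4 Proof of Theorem 3.1

Append a coordinate on which $\zeta$ vanishes. Add to $\mathcal F$ the square of this coordinate, the function $|a|^2$, and all negatives. This changes $H$ by a constant factor, and the last assertion of the theorem becomes a case of (1).

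**A finite grid.** Sample $m$ points independently from the density $p\propto\sum_n\phi_n^2+\mathbb E|\zeta|^2$, with weights $1/(mp(x_i))$. Call this rule $Q_m$, and put

$$\Delta_m=\max_\Phi\sup_{u\in\mathcal V^k}\Big[\big|(Q_m-\textstyle\int)\Phi(\zeta+u)\big|-\frac\delta4\|u\|^2\Big]\ge0 .$$

For fixed $\zeta$, the family $\Phi(t\zeta+u)$ with $t^2+\|u\|^2=1$ is continuous in a compact parameter and has the integrable envelope $|\zeta|^2+\sum_n\phi_n^2$. The uniform law of large numbers and homogeneity give $\Delta_m\to0$ almost surely. They also show that the event

$$\mathcal E_m=\Big\{\big|(Q_m-\textstyle\int)\Phi(u)\big|\le\frac\delta8\|u\|^2\ \text{ for all }u,\Phi\Big\}$$

has probability tending to one.

On $\mathcal E_m$, the inequality $|\Phi(\zeta+u)-\Phi(u)|\le|\zeta|^2+2|\zeta||u|$ gives $\Delta_m\le C\delta^{-1}(\|\zeta\|_{Q_m}^2+\|\zeta\|^2)$. These upper bounds are uniformly integrable, being averages of identically distributed integrable variables. Hence $\mathbb E[\Delta_m1_{\mathcal E_m}]\to0$. Some realization of some $Q_m$ therefore has $\mathbb E_\zeta\Delta_m\le\delta/4$, and it satisfies (1) with error $\delta/2$.

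**Iteration.** Let $m_0=C_1NH\delta^{-2}\log^4(2H/\delta)$, with $C_1$ large. Suppose the current grid has $m'>m_0$ points and error at most $\delta$. Put

$$a_i=\sqrt{w_i/2}\,(\phi_n(x_i))_n,\qquad\zeta_i=\sqrt{w_i/2}\,\zeta(x_i).$$

Then $\sum a_ia_i^\top\preceq I$ and $\sum\mathbb E|\zeta_i|^2\le1$. At least half the indices have both $|a_i|^2\le\alpha:=4N/m'$ and $\mathbb E|\zeta_i|^2\le4/m'$. These indices satisfy (4).

Apply Lemma A.5 to them and replace $w_i$ by $(1+s_i)w_i$. At least $m'/8$ points disappear. By homogeneity, the error grows by at most $C\sqrt{\alpha H}\log^2(1/\alpha)$.

The successive values of $\alpha$ grow by a factor of at least $8/7$ and stay below $\bar\alpha=4N/m_0$. The added errors thus total at most $C\sqrt{\bar\alpha H}\log^2(1/\bar\alpha)$, which is at most $\delta/2$ for large $C_1$. The iteration can therefore continue until at most $m_0$ points remain. ∎

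### A.5 Proof of Theorem 3.2

Put $Y^2=\mathbb E\|y\|^2$ and $\delta=\varepsilon/(C_2L^{7/2})$, with $C_2$ large. If $S$ or $Y$ is zero, the corresponding field vanishes almost surely at each point after a null set is removed from $\Omega$, and we read $0/0$ as $0$. Write $[g]=(\mathbb E\|g\|^2)^{1/2}$ and $[g]_Q=(\mathbb E\|g\|_Q^2)^{1/2}$.

**Normalization.** Divide the parameters of layer $l$ by $\Lambda_l$, and the features with index $l$ by $\Gamma_l=\Lambda_0\cdots\Lambda_{l-1}$. Now $\|W_l\|_2\le1$, $\|B_{l,n}+W_l\|_2\le1$ and $\|B_{l,n}\|_2\le2$. The activation becomes $\sigma_l(z)=\sigma(\Gamma_lz)/\Gamma_l$. By Parseval's identity, $K_l+W_l$ is a contraction. So $\|\hat u_l\|\le\|f\|$, and $g_l=K_l\hat u_l\in\mathcal V^h$ has $\|g_l\|\le2\|f\|$.

Under (A2), define $\tilde\sigma(z,s)=t\sigma(z/t)$ with $t=|s|/(c_\sigma\sqrt h)$. Each coordinate has derivative in $t$ bounded by $c_\sigma$. Thus $\tilde\sigma$ extends continuously to $s=0$, is positively homogeneous, and satisfies

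$$|\tilde\sigma(z,s)-\tilde\sigma(z',s')|\le|z-z'|+|s-s'| .$$

Also $\sigma_l(z)=\tilde\sigma(z,s_l)$, where the constant function $s_l=c_\sigma\sqrt h/\Gamma_l$ has norm at most $b_\sigma$. In this case we apply Theorem 3.1 to the span of $\mathcal V$ and the constants. Under (A1), take $\tilde\sigma(z,s)=\sigma(z)$ and $s_l=0$.

**Pointwise form.** Let $z=(f,g_0,\dots,g_{L-1},s_1,\dots,s_{L-1})$, which has $2L$ blocks and $[z]^2\le(4L+1)S^2$. Unrolling the model gives $\hat u_l(x)=\Psi_l(z(x))$ for $l<L$, and $u_L(x)=\Psi_L(z(x))$. Each $\Psi_l$ depends only on the matrices $W$, is positively homogeneous, and is $\sqrt{2L}$-Lipschitz.

On vectors $a=(z,p,y)$ with $p,y\in\mathbb R^h$, consider the admissible functions

$$\frac{\langle\Psi_l(z),p\rangle}{\sqrt{2L}}\ \ (l<L),\qquad\frac{\langle\Psi_L(z),y\rangle}{\sqrt{2L}},\qquad\frac{|\Psi_L(z)|^2}{2L},\qquad|y|^2,\qquad|a|^2 .$$

Moving every $W_l$ by at most $\delta/L$ within the spectral unit ball changes $\Psi_l(z)$ by at most $\sqrt{2L}\,\delta|z|$, and changes these functions by at most $2\delta|a|^2$. Let $\mathcal F$ contain them for all $W_l$ in a $\delta/L$-net of that ball. Then $H\le CLh^2\log(3L/\delta)$.

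Apply Theorem 3.1 with $\zeta=(f/S,0,\dots,0,y/Y)/\sqrt{7L}$. If $f,y\in\mathcal V^h$, use $\zeta=0$ instead and include these two blocks in $u$. The grid has the claimed size. Since $|a|^2\in\mathcal F$, inequality (1) extends from the net to all $W$ with error $C\delta$.

**Quadrature errors.** Evaluate (1) at $(z/S,p/S,y/Y)/\sqrt{7L}$, where $p\in\mathcal V^h$ is random with $[p]\le S$. This gives

$$\big|\mathbb E(Q-\textstyle\int)\langle\hat u_l,p\rangle\big|\le CL^{3/2}\delta S^2 .$$

Take $p$ to be a deterministic multiple of $e_l=\sum_n\big((Q-\int)(\hat u_l\phi_n)\big)\phi_n$. We obtain

$$[e_l]\le CL^{3/2}\delta S.\tag{9}$$

The original output is $v=\Gamma_\theta\Psi_L(z)$. Expanding the square similarly gives

$$\big|[y-v]_Q^2-[y-v]^2\big|\le CL^2\delta(\Gamma_\theta S+Y)^2.\tag{10}$$

**Propagation.** The matrix $A=(\sqrt{w_i}\phi_n(x_i))_{i,n}$ has a polar decomposition $A=A_0P$, with $A_0$ an isometry and $\|P-I\|_2\le\delta$. On $L^2(Q;\mathbb R^h)$, the map $K_l^Q+W_l$ is represented by $ABA^\top+W_l$, where $B=\operatorname{diag}(B_{l,n})$ and $A$ acts on each channel. We have $\|A_0BA_0^\top+W_l\|_2\le1$ and $\|PBP-B\|_2\le6\delta$. So this map has norm at most $1+6\delta$. Furthermore,

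$$U_{l+1}-u_{l+1}=(K_l^Q+W_l)(\hat U_l-\hat u_l)+K_le_l .$$

Using (9) and $\delta\le1/L$, induction gives $[U_l-u_l]_Q\le CL^{5/2}\delta S$. Since $\|K_l^Qg\|\le4\|g\|_Q$, the same identity gives

$$[U_{l+1}-u_{l+1}]\le[\hat U_l-\hat u_l]+CL^{5/2}\delta S .$$

Undoing the normalization,

$$[V-v]_Q\le CL^{5/2}\delta\,\Gamma_\theta S,\qquad[V-v]\le CL^{7/2}\delta\,\Gamma_\theta S .$$

The second bound is (2). Finally, (10) implies $[y-v]_Q\le2(\Gamma_\theta S+Y)$, and

$$\big|[y-V]_Q^2-[y-v]_Q^2\big|\le[V-v]_Q\big(2[y-v]_Q+[V-v]_Q\big).$$

Combining this with (10) proves (3). ∎

### A.6 Proof of Theorem 3.3 and Corollary 3.1

Throughout, $h$ is large in terms of $\gamma$. Let $q$ be the least power of two with $q\ge(\log_2h)^{4/\gamma}$. Let $s$ be the largest integer with $n:=q^s\le h/q^3$. Then $n\ge h/q^4$ and $4s\le q^{\gamma/2}$.

Choose an additive subgroup $I_0\subset\mathbb F_q$ with $q/(4s)\le|I_0|\le q/(2s)$, and put $I=I_0^s$. Then $|I|\ge n^{1-\gamma/2}$. Let $2^d=n|I|$, so that $d\le2\log_2h$. A group isomorphism identifies $x\in\{\pm1\}^d$ with a pair $(z,j)\in I\times\mathbb F_q^s$.

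**Lemma A.6.** *For every $T:\{\pm1\}^d\to\{\pm1\}$ there are matrices $A_0,\dots,A_3$, of dimensions at most $h$ and spectral norm at most $q^C$, such that for $\sigma=\operatorname{ReLU}$,*

$$A_3\sigma\big(A_2\sigma(A_1\sigma(A_0(1,x)))\big)=\tfrac12(1+T(x))\qquad\text{for all }x .$$

*Proof.* For each $j$, interpolate a polynomial $P_j$ on $\mathbb F_q^s$, of degree less than $|I_0|$ in each variable, so that $G_j=(-1)^{\operatorname{Tr}P_j}$ equals $T(\cdot,j)$ on $I$. Its total degree is at most $q-2$. Since $\sum_{t\in\mathbb F_q}t^e=0$ for $0\le e\le q-2$,

$$\prod_{t\ne0}G_j(z+tv)=G_j(z)\qquad\text{for all }v\in\mathbb F_q^s.\tag{11}$$

Identify $\mathbb F_q^s$ with a binary vector space, and write $\chi_z(v)=(-1)^{z\cdot v}$. The matrix $\mathsf H=(\chi_z(v)/\sqrt n)_{z,v}$ is symmetric and orthogonal.

Factor the $n\times n$ matrix with columns $G_j$ entrywise as $G'\odot G''$, where $G'$ has independent uniform signs. Then $G''$ has the same law. A random $n\times n$ sign matrix has norm at most $C\sqrt n$ with probability tending to one. By this fact and Hoeffding's inequality, we can fix a factorization for which both factors have norm at most $C\sqrt n$, and all entries of $\mathsf HG'$ and $\mathsf HG''$ have absolute value at most $C\sqrt{\log n}\le q$.

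A *register* is a vector in $\mathbb R^n$, stored after division by $\sqrt n$. We carry the all-ones register through every layer. One hidden layer and a linear readout can perform either of two entrywise operations.

- Multiply at most $2q$ signs. Their product is a piecewise linear function of their sum, which needs $O(q)$ ReLUs with weights $O(q)$.
- Multiply $u\in[-q,q]$ by a sign $\varsigma$, using $\varsigma u=|u+q\varsigma|-q$.

The matrices involved have the form $R\otimes I_n$ and norm at most $q^C$. Each operation uses $O(qn)$ neurons.

*First hidden layer.* Each entry of $\chi_z$ is a product of some coordinates of $x$. Form $d$ registers, where the $b$th holds $x_b$ in the entries whose product uses $x_b$, and 1 elsewhere. Each is the image of $(1,x)$ under a map of norm at most one. Their entrywise product is $\chi_z$. Compute $\chi_j$ in the same way.

*Second hidden layer.* The vector $\mathsf H\chi_j/\sqrt n$ is the $j$th coordinate vector. Applying $\mathsf HG'/\sqrt n$ and $\mathsf HG''/\sqrt n$ to it produces the registers $\mathsf HG_j'$ and $\mathsf HG_j''$. Multiply both by $\chi_z$.

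*Third hidden layer.* Applying $\mathsf H$ gives the translates $G_j'(z+\cdot)$ and $G_j''(z+\cdot)$. Copy and permute them to obtain $v\mapsto G_j'(z+tv)$ and $v\mapsto G_j''(z+tv)$ for all $t\ne0$. By (11), the product of these $2(q-1)$ registers is constantly $T(x)$.

Average this register with the all-ones register and take the inner product with $\mathbf 1/\sqrt n$. Each $A_l$ is a product of boundedly many maps of norm at most $q^C$, and the width is $O(qn)\le h$. ∎

*Proof of Theorem 3.3.* Let $r\ge0$ be the largest integer with $2^r(d+1)\le N$. Index the dyadic intervals of length $2^{-r-d}$ by their binary digits, written as $(c,x)\in\mathbb F_2^r\times\{\pm1\}^d$. The intervals sharing $c$ form a *cell*. With $x_0=1$, take the Walsh functions

$$\phi_{a,b}(c,x)=(-1)^{a\cdot c}x_b,\qquad a\in\mathbb F_2^r,\quad0\le b\le d,$$

and add unused Walsh functions to reach $N$. The input is

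$$f=2^{r/2}(d+1)^{-1/2}\,1_{c=0}\,(1,x).$$

It lies in $\mathcal V^h$ and has norm one. For large $h$,

$$2^{r+d-1}\ge\frac{Nh^{2-\gamma/2}}{4(d+1)q^8}\ge Nh^{2-\gamma}.$$

So some cell $c^*$ contains at most $2^{d-1}$ grid points. Set $T(x)=-1$ if the interval $(c^*,x)$ contains a grid point, and $T(x)=1$ otherwise.

Take the matrices of Lemma A.6, padded with zeros. Set

$$W_0=0,\qquad B_{0,(a,b)}=(-1)^{a\cdot c^*}\sqrt{d+1}\,A_0e_be_b^\top,\qquad W_l=A_l\quad(1\le l\le3).$$

All other kernel matrices are zero, and $W_l=I$ for $l\ge4$. Then $\Gamma_\theta\le q^C\le(\log h)^{C_\gamma}$. Summing characters gives

$$u_1=2^{r/2}1_{c=c^*}A_0(1,x),\qquad v=2^{r/2}1_{c=c^*}\tfrac12(1+T(x)),$$

where $v$ occupies a single channel. Thus $\mathcal L_{\rm sr}\ge\frac12$, and $v$ vanishes on the grid.

Each integrand $e_b^\top f\,\phi_{a,b}$ is the same multiple of $1_{c=0}$. Hence $U_1=\kappa u_1$, where $\kappa=2^rQ(1_{c=0})\ge0$. Homogeneity gives $V=\kappa v$, so $\mathcal L_{\rm reg}=0$. ∎

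For the basis-independent statement in Section 4, take $r=0$, set all kernels to zero, and use $W_0=\sqrt{d+1}\,A_0$.

*Proof of Corollary 3.1.* Theorem 3.2 gives $m^*\le Nh^{2+o(1)}$. For each fixed $\gamma$ and large $h$ we have $\varepsilon_h(\log h)^{2C_\gamma}<\frac12$. Theorem 3.3 then gives $m^*>Nh^{2-\gamma}$. ∎

### A.7 Proof of Proposition 3.1

(a) Use the first $N$ Walsh functions $\phi_a(c)=(-1)^{a\cdot c}$, with $f=\sqrt N\,1_{c=0}$ and $y=0$. Suppose the grid misses a cell $c^*$. Take $W_0=0$ and $B_{0,a}=(-1)^{a\cdot c^*}$. As above, $\Gamma_\theta=1$, $\mathcal L_{\rm reg}=0$ and $\mathcal L_{\rm sr}=1$.

At least $N/2$ cells have sampling probability at most $2/N$. The expected number of missed cells is therefore at least $\frac N2(1-2/N)^m\ge N^{1/2-o(1)}$. These events are pairwise nonpositively correlated, so Chebyshev's inequality shows that some cell is missed with probability tending to one.

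(b) Let $\Omega$ be the set of pairs $i<j$ in $\{1,\dots,n\}$, with $n=N+1$ and counting measure. Let $\mathcal V$ consist of the functions $(c_i-c_j)/\sqrt n$ with $c\perp\mathbf 1$. Such a function has norm $|c|$. Draw $f$ using a standard Gaussian $c$ in $\mathbf 1^\perp$, and take $W_0=0$ with all kernel multipliers equal to one.

The grid is a graph with edge weights $w_{ij}/n$. If $\Delta$ is its Laplacian, (2) reads

$$\big|\Delta-(I-\mathbf 1\mathbf 1^\top/n)\big|^2\le\varepsilon^2N .$$

Put $D=1/(32\varepsilon^2)$, so that $2\le D\le n/4$. If $m\le nD/4$, at least half the vertices have at most $D$ neighbors. Fix such a vertex.

If its weighted degree is at most $\frac12$, its diagonal error is at least $\frac14$. Otherwise, the errors on its at most $D$ edges have a sum of absolute value at least $\frac12-D/n\ge\frac14$. In both cases its row has squared norm at least $1/(16D)$. The total is at least $n/(32D)>\varepsilon^2N$, a contradiction. Hence $m>nD/4\ge N/(128\varepsilon^2)$. ∎
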